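# A Direct Proof of the Hilbert Space Central Limit Theorem for Geometrically Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of Stachurski's Hilbert space central limit theorem for geometrically ergodic Markov chains, for any state space and any starting point. The Gaussian limit comes from one second order Taylor expansion. No other central limit theorem is used, and neither are martingales, ergodic theorems, mixing coefficients or couplings.

*Keywords:* Central limit theorem, Geometric ergodicity, Hilbert space, Poisson equation

## 1. Introduction

Suppose that a geometrically ergodic Markov chain $(X_t)_{t\ge1}$ is observed through a centered function $T$ with values in a separable Hilbert space. Stachurski [17] showed that, under a growth condition on $T$, the sums $n^{-1/2}\sum_{t=1}^nT(X_t)$ are asymptotically Gaussian from every initial state. His proof combines an exact coupling, bounds on mixing coefficients, and the Hilbert space CLT for strongly mixing sequences of Merlevède *et al.* [9].

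The simplest alternative known to us is the martingale method of Gordin and Lifšic [4].¹ There one solves the Poisson equation, proves tightness and changes the initial law, all of which is routine. The substantial step is to identify the limit. It uses a martingale decomposition, ergodicity of the shift, and the martingale CLT, which in turn relies on the ergodic theorem.

Here we keep the routine steps and replace the substantial one by a direct calculation (lemma 4.3). The characteristic function of the sum is given by the $n$-th power of a contraction on $L_1$. We write down a function that is an eigenfunction of this contraction up to an error $o(1/n)$. After $n$ iterations the error is still $o(1)$, and the proof ends as it does for independent variables, with $(1-\sigma^2/2n)^n\to e^{-\sigma^2/2}$.

The ingredients have a long history. The contraction is the Fourier operator of Nagaev [11]. His method finds an exact eigenfunction by means of a spectral gap and perturbation theory (see [6]), and an approximate eigenfunction needs neither. We construct ours by the perturbed test function device of Kurtz [8] and Papanicolaou *et al.* [12], and add up the errors as in Trotter [18].²

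¹ See [16, theorem 32] for an exposition, [1, theorem 2.1] for a recent sharp form in the scalar case, and [2] for martingale approximation in Hilbert space.

² Pinsky [14] takes a small parameter approach to the CLT for finite chains. A series like the one defining our second corrector $w$ appears in Hervé [5], within a martingale argument. The remaining lemmas are versions of standard arguments: compare [10, chapter 17] for lemma 4.1, the truncation in [7] for lemma 4.2, and [15] for lemma 4.4.

## 2. Set Up

Throughout, $\mathcal H$ is a real separable Hilbert space with its Borel sets, and $\mathcal LY$ is the law of $Y$. We write $N(0,C)$ for the law on $\mathcal H$ under which each functional $\langle h,\cdot\rangle$ is normal, possibly degenerate, with mean zero and variance $\langle h,Ch\rangle$. Beyond basic integration theory, we use three textbook facts about probability measures on $\mathcal H$ (see [3, chapter 11] and [13, chapter VI]).

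- **(F1)** If $\int F\,d\nu_n\to\int F\,d\nu$ for all Lipschitz $F\colon\mathcal H\to[0,1]$, then $\nu_n\to\nu$ in distribution.
- **(F2)** Every tight sequence has a subsequence that converges in distribution.
- **(F3)** A probability $\nu$ is determined by its characteristic function $h\mapsto\int e^{i\langle h,z\rangle}\nu(dz)$.

Let $P$ be a stochastic kernel on an arbitrary measurable space $(\mathbb X,\mathscr X)$, with stationary distribution $\pi$. For measurable $f$ with values in $\mathbb R$, $\mathbb C$ or $\mathcal H$, put
$$\pi(f):=\int f\,d\pi,\qquad Pf(x):=\int f(y)P(x,dy),\qquad \|f\|_r:=\Big(\int\|f(x)\|^r\pi(dx)\Big)^{1/r}.$$
Let $L_r$ be the space of $f$ with $\|f\|_r<\infty$, where functions equal $\pi$-a.e. are identified. By Jensen's inequality and stationarity, $\|Pf\|_r\le\|f\|_r$ for $1\le r<\infty$.

The symbols $\mathbb E_x$ and $\mathbb E_\pi$ denote expectation for a chain $(X_t)_{t\ge1}$ with kernel $P$ when $X_1=x$ and when $\mathcal LX_1=\pi$, respectively.

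## 3. Main Result

The hypotheses are those of [17]. From the definition of geometric ergodicity given there we need only the following part, which is assumed from now on: for some measurable $V\colon\mathbb X\to[0,\infty)$, some $R\ge0$ and some $\alpha\in[0,1)$,
$$\pi(V)<\infty\qquad\text{and}\qquad\sup_{B\in\mathscr X}|P^t(x,B)-\pi(B)|\le\alpha^tRV(x)\qquad(x\in\mathbb X,\ t\ge1).\tag{1}$$
Increasing $\alpha$ if necessary, we take $\alpha>0$. Let $T_0\colon\mathbb X\to\mathcal H$ be measurable.

**Assumption 3.1.** For some $m_0,m_1\ge0$ and $\gamma\in[0,1)$, the bound $\|T_0(x)\|^2\le m_0+m_1V(x)^\gamma$ holds on $\mathbb X$.

This assumption enters only through the next lemma.

**Lemma 3.1.** *Under assumption 3.1, $T_0\in L_p$ for some $p>2$.*

*Proof.* Choose $p>2$ with $\gamma p\le2$. Then $\|T_0(x)\|^p\le(m_0+m_1)^{p/2}(1+V(x))$, which is integrable. □

Fix such a $p$, set $T:=T_0-\pi(T_0)$, and define $C$ by
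$$\begin{aligned}\langle h',Ch\rangle={}&\mathbb E_\pi\langle h',T(X_1)\rangle\langle h,T(X_1)\rangle\\&+\sum_{t\ge2}\mathbb E_\pi\langle h',T(X_1)\rangle\langle h,T(X_t)\rangle+\sum_{t\ge2}\mathbb E_\pi\langle h,T(X_1)\rangle\langle h',T(X_t)\rangle\end{aligned}\tag{2}$$
for $h,h'\in\mathcal H$. The convergence of these series and the existence of $N(0,C)$ will be established in the proof.

**Theorem 3.1** (Stachurski [17]). *Under assumption 3.1, for every $x\in\mathbb X$, the chain started at $X_1=x$ satisfies*
$$\mathcal L\Big[n^{-1/2}\sum_{t=1}^nT(X_t)\Big]\to N(0,C)\qquad(n\to\infty).$$

### 3.1. Example

Take $\mathbb X=\mathbb N$ and $\mathcal H=\ell_2$, and let $T_0(x)$ be the $x$-th unit vector. Since $T_0$ is bounded, assumption 3.1 holds. The average $\pi_n:=n^{-1}\sum_{t=1}^nT_0(X_t)$ lists the frequencies with which the states are visited, and the theorem says that $\sqrt n(\pi_n-\pi)$ has a Gaussian limit in $\ell_2$.

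## 4. Proof of theorem 3.1

Write $Z_n:=n^{-1/2}\sum_{t=1}^nT(X_t)$. We begin by removing the dependence on the starting point.

**Lemma 4.1.** *If $x\in\mathbb X$ and $F\colon\mathcal H\to[0,1]$ is Lipschitz, then $\mathbb E_xF(Z_n)-\mathbb E_\pi F(Z_n)\to0$.*

*Proof.* Fix $k\ge1$, and for $n>k$ let $Z_n':=n^{-1/2}\sum_{t=k+1}^nT(X_t)$. On every path $Z_n-Z_n'\to0$. By bounded convergence, $F(Z_n)-F(Z_n')\to0$ in mean under either initial law.

By the Markov property, the conditional expectation of $F(Z_n')$ given $X_{k+1}$ is a $[0,1]$-valued function of $X_{k+1}$, the same function under both initial laws. The law of $X_{k+1}$ is $P^k(x,\cdot)$ in one case and $\pi$ in the other. Hence (1) gives $|\mathbb E_xF(Z_n')-\mathbb E_\pi F(Z_n')|\le\alpha^kRV(x)$. Let $n\to\infty$ and then $k\to\infty$. □

By (F1), it now suffices to prove $\mathcal LZ_n\to N(0,C)$ for the stationary chain. The next lemma solves the Poisson equation.

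**Lemma 4.2.** *Let $1\le r<s<\infty$, and let $f\in L_s$ be real or $\mathcal H$-valued with $\pi(f)=0$. Then $\sum_{t\ge0}\|P^tf\|_r<\infty$. Consequently $g:=\sum_{t\ge0}P^tf$ belongs to $L_r$ and satisfies $g=f+Pg$.*

*Proof.* Given $t\ge1$ and $M>0$, let $f_1:=f\,\mathbb 1\{\|f(\cdot)\|\le M\}$ and $f_2:=f-f_1$. By (1) and the definition of $f_2$,
$$\|P^tf_1(x)-\pi(f_1)\|\le2M\min\{1,\alpha^tRV(x)\}\qquad\text{and}\qquad\|f_2(x)\|^r\le M^{r-s}\|f(x)\|^s.$$
Since $\pi(f_1)+\pi(f_2)=0$ and $\min\{1,a\}^r\le a$ for $a\ge0$, it follows that
$$\|P^tf\|_r\le\|P^tf_1-\pi(f_1)\|_r+2\|f_2\|_r\le2M\big(\alpha^tR\,\pi(V)\big)^{1/r}+2M^{1-s/r}\|f\|_s^{s/r}.$$
For $M=\alpha^{-t/s}$, the right-hand side is a constant times $\alpha^{t(1/r-1/s)}$, which is summable. □

In particular, $\sum_{t\ge0}\|P^tT\|_2<\infty$. Since
$$\big|\mathbb E_\pi\langle h',T(X_1)\rangle\langle h,T(X_{t+1})\rangle\big|=\big|\pi\big(\langle h',T\rangle\langle h,P^tT\rangle\big)\big|\le\|h'\|\,\|h\|\,\|T\|_2\|P^tT\|_2,$$
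the series in (2) converge absolutely and define a bounded symmetric operator $C$. We come now to the main step.

**Lemma 4.3.** *For every $h\in\mathcal H$, we have $\mathbb E_\pi e^{i\langle h,Z_n\rangle}\to e^{-\langle h,Ch\rangle/2}$.*

*Proof.* Put $f:=\langle h,T\rangle$, $\sigma^2:=\langle h,Ch\rangle$ and $\theta:=n^{-1/2}$. The operator $Qv:=e^{i\theta f}Pv$ satisfies $\|Qv\|_1\le\|v\|_1$ on complex $L_1$, and the Markov property gives
$$\mathbb E_\pi e^{i\langle h,Z_n\rangle}=\pi(Q^n1).$$

By lemma 4.2, $g:=\sum_{t\ge0}P^tf$ lies in $L_2$ and $g=f+Pg$. Let
$$q:=\tfrac12f^2+f\,Pg=\tfrac12\big(g^2-(Pg)^2\big).$$
The first expression and (2) give $\pi(q)=\sigma^2/2$, and the second then gives $\sigma^2\ge0$. As the product of $f\in L_p$ and $f/2+Pg\in L_2$, the function $q$ lies in $L_s$, where $1/s=1/p+1/2<1$. So lemma 4.2, applied to $q-\sigma^2/2$, yields $w\in L_1$ with $q+Pw=w+\sigma^2/2$.

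Our approximate eigenfunction and eigenvalue are
$$u:=1+i\theta g-\theta^2w\qquad\text{and}\qquad\lambda:=1-\theta^2\sigma^2/2.$$
Note that $g$ and $w$ do not depend on $n$, so $\|u-1\|_1\to0$. Expanding $Qu=e^{i\theta f}(1+i\theta Pg-\theta^2Pw)$ gives
$$Qu=1+i\theta(f+Pg)-\theta^2(q+Pw)+\rho=u-\theta^2\sigma^2/2+\rho,\tag{3}$$
with remainder
$$\rho=\big(e^{i\theta f}-1-i\theta f+\tfrac12\theta^2f^2\big)+i\theta\big(e^{i\theta f}-1-i\theta f\big)Pg-\theta^2\big(e^{i\theta f}-1\big)Pw.$$
As $\theta\to0$, the ratio $|\rho|/\theta^2$ tends to zero pointwise, and it is bounded by the integrable function $f^2+2|f\,Pg|+2|Pw|$. Thus $\|\rho\|_1=o(\theta^2)$, and (3) yields
$$\|Qu-\lambda u\|_1\le\tfrac12\theta^2\sigma^2\|u-1\|_1+\|\rho\|_1=o(1/n).$$

Finally, $Q^nu-\lambda^nu=\sum_{k=0}^{n-1}\lambda^{n-1-k}Q^k(Qu-\lambda u)$. Since $Q$ is a contraction and $0\le\lambda\le1$ for large $n$, we obtain
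$$|\pi(Q^n1)-\lambda^n|\le\|Q^n1-\lambda^n\|_1\le2\|u-1\|_1+n\|Qu-\lambda u\|_1\to0.$$
The claim follows because $\lambda^n=(1-\sigma^2/2n)^n\to e^{-\sigma^2/2}$. □

**Lemma 4.4.** *For the stationary chain, the sequence $(\mathcal LZ_n)$ is tight.*

*Proof.* Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $f_j:=\langle e_j,T\rangle$. For all $n$,
$$\mathbb E_\pi\langle e_j,Z_n\rangle^2=\frac1n\sum_{k,l=1}^n\pi\big(f_jP^{|k-l|}f_j\big)\le b_j:=2\sum_{t\ge0}\|f_j\|_2\|P^tf_j\|_2.$$
The Cauchy–Schwarz inequality and Parseval's identity give $\sum_jb_j\le2\|T\|_2\sum_{t\ge0}\|P^tT\|_2<\infty$. We can therefore choose weights $1\le a_j\to\infty$ with $\sum_ja_jb_j<\infty$. (In finite dimensions, take $a_j=1$.)

For $M>0$, the set $K:=\{z\in\mathcal H:\sum_ja_j\langle e_j,z\rangle^2\le M\}$ is closed and bounded, and the tails $\sum_{j>J}\langle e_j,z\rangle^2$ vanish uniformly on it as $J\to\infty$. Hence $K$ is compact. By Markov's inequality, $Z_n\notin K$ with probability at most $M^{-1}\sum_ja_jb_j$, for every $n$. □

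To finish, consider the stationary chain. By lemma 4.4 and (F2), every subsequence of $(\mathcal LZ_n)$ has a further subsequence converging to some probability $\nu$. By lemma 4.3, the characteristic function of $\nu$ is $e^{-\langle h,Ch\rangle/2}$. So $\nu$ is centered Gaussian with covariance operator $C$, and its second moment is $\sum_j\langle e_j,Ce_j\rangle\le\sum_jb_j<\infty$. By (F3) all these limits coincide, and therefore $\mathcal LZ_n\to N(0,C)$. Lemma 4.1 and (F1) carry this convergence over to every starting point, which proves theorem 3.1. □

## References

[1] Brown, A., Rosenthal, J.S., Zhou, Q., 2026. Markov chain CLTs: Resolving open problems, arXiv:2609.07819.

[2] Cuny, C., Merlevède, F., 2014. On martingale approximations and the quenched weak invariance principle, Ann. Probab., 42, 760–793.

[3] Dudley, R.M., 2002. Real Analysis and Probability, Cambridge University Press.

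[4] Gordin, M.I., Lifšic, B.A., 1978. The central limit theorem for stationary Markov processes, Soviet Math. Dokl., 19, 392–394.

[5] Hervé, L., 2008. Vitesse de convergence dans le théorème limite central pour des chaînes de Markov fortement ergodiques, Ann. Inst. H. Poincaré Probab. Statist., 44, 280–292.

[6] Hervé, L., Pène, F., 2010. The Nagaev–Guivarc'h method via the Keller–Liverani theorem, Bull. Soc. Math. France, 138, 415–489.

[7] Ibragimov, I.A., 1962. Some limit theorems for stationary processes, Theory Probab. Appl., 7, 349–382.

[8] Kurtz, T.G., 1973. A limit theorem for perturbed operator semigroups with applications to random evolutions, J. Funct. Anal., 12, 55–67.

[9] Merlevède, F., Peligrad, M., Utev, S., 1997. Sharp conditions for the CLT of linear processes in a Hilbert space, J. Theoret. Probab., 10, 681–693.

[10] Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, 2nd edition, Cambridge University Press.

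[11] Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains, Theory Probab. Appl., 2, 378–406.

[12] Papanicolaou, G.C., Stroock, D., Varadhan, S.R.S., 1977. Martingale approach to some limit theorems, in Papers from the Duke Turbulence Conference, Duke Univ. Math. Series III.

[13] Parthasarathy, K.R., 1967. Probability Measures on Metric Spaces, Academic Press.

[14] Pinsky, M., 1968. Differential equations with a small parameter and the central limit theorem for functions defined on a finite Markov chain, Z. Wahrsch. Verw. Gebiete, 9, 101–111.

[15] Prokhorov, Yu.V., 1956. Convergence of random processes and limit theorems in probability theory, Theory Probab. Appl., 1, 157–214.

[16] Roberts, G.O., Rosenthal, J.S., 2004. General state space Markov chains and MCMC algorithms, Probab. Surv., 1, 20–71.

[17] Stachurski, J., 2012. A Hilbert space central limit theorem for geometrically ergodic Markov chains, Research School of Economics, Australian National University.

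[18] Trotter, H.F., 1959. An elementary proof of the central limit theorem, Arch. Math., 10, 226–234.
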